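# Constrained Lipschitzian Error Bounds and the Shape of Solution Sets of Analytic Equations on Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a solution at which a smooth system of equations has a local Lipschitzian error bound, the solution set is a manifold. We ask what remains of this fact when the system and the error bound are restricted to a convex set. For real analytic equations on a spectrahedron, we prove that the constrained error bound alone makes the solution set locally the closure of an open subset of a $C^{1,1}$ manifold. In particular, the solution set has pure dimension and its paratingent cone is a linear subspace. It also obeys an identity theorem for analytic functions. For polyhedral constraints the manifold is analytic, whereas for two second-order cone constraints it need not be $C^2$. The conclusions fail for $C^\infty$ equations on polyhedra and for quadratic equations on projections of spectrahedra.

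**Keywords** Constrained equation · constrained error bound · noncritical solution · spectrahedron · facial reduction · positive reach

**Mathematics Subject Classification (2020)** 49J53 · 90C22 · 90C33 · 32B20

## 1 Introduction

This article is concerned with the geometry of the solution set $U:=F^{-1}(0)\cap\Omega$ of a constrained equation

$$F(u)=0\quad\text{s.t.}\quad u\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$, and $\Omega\subset\mathbb R^n$ is closed and convex. In the terminology of [11], $\|F\|$ provides a *local $\Omega$-error bound* at $u^*\in U$ if, for some $c,\varepsilon>0$,

$$c\operatorname{dist}[u,U]\le\|F(u)\|\quad\text{for all }u\in\Omega\cap(u^*+\varepsilon\mathbb B). \tag{2}$$

Such estimates replace nonsingularity in the convergence theory of Newton-type methods [7, 10, 16]. They are closely related to metric subregularity and subtransversality [12].

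Condition (2) admits nonisolated solutions, but not arbitrary solution sets. For $\Omega=\mathbb R^n$ and smooth $F$, Behling and Iusem [3] showed that it makes $U$ a manifold near $u^*$. By [15], it is then equivalent to *noncriticality* of $u^*$, that is, to $\widehat T_U(u^*)=\ker F'(u^*)$. Fischer, Izmailov, and Jelitte [11] extended noncriticality to constrained and nonsmooth equations. Without constraints, they found that the tangent cone to $U$ remains a linear subspace when $F$ is only strictly semidifferentiable with respect to $U$ [11, Lemma 11]; see [13] for the related passage from strict tangential properties to manifolds. With constraints, they obtained Clarke regularity of $U$.

We ask whether their lemma has a constrained counterpart. The tangent cone cannot be a subspace in general, as $F\equiv0$ shows. However, a convex set is a solid piece of its affine hull. *Does (2) force $U$ to be a solid piece of a manifold?*

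Two lines of earlier work give partial information. First, for $F$ of class $C^2$, (2) implies that $U$ locally has positive reach [8]. Such a set lies in a $C^{1,1}$ manifold of its own dimension near points where the tangent cone has that dimension [17]. At other points, pieces with different dimensions or different tangent planes may meet; see [18, 19]. Second, facial reduction [4] has been extended to nonlinear constraints under constant rank conditions [1, 2]. Already for polyhedral $\Omega$ and polynomial $F$, the condition in [2] is strictly stronger than (2); see Example 1.

We give a positive answer, assuming only (2), when $F$ is real analytic and $\Omega$ is a *spectrahedron*. This means that

$$\Omega=\{u\in\mathbb R^n\mid A(u)\succeq0\}$$

for an affine mapping $A$ into the symmetric matrices. Polyhedra and products of second-order and semidefinite cones are included.

Section 2 reduces the problem to a matrix inequality. Section 3.1 constructs analytic arcs that cross degenerate solutions, and Section 3.2 uses them to show that tangent spaces cannot jump there. Section 3.3 contains the main results: near $u^*$, the set $U$ is the closure of an open subset of a $C^{1,1}$ manifold (Theorem 1), and analytic functions on $U$ obey an identity theorem (Theorem 2). Section 4 sharpens the result for polyhedra. It also shows that the class $C^{1,1}$ cannot be raised to $C^2$ and that the assumptions on $F$ and $\Omega$ cannot be dropped. Section 5 gives an application to complementarity systems. The structural conditions obtained are necessary for (2), but they are not sufficient.

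We use the following conventions. Except in the counterexamples, $F$ is analytic and $\Omega$ is a nonempty spectrahedron. By $U_*$ we denote the set of all solutions at which (2) holds; it is open in $U$. Manifolds are embedded and have no boundary. The symbols $P_W$, $T_W$, and $\widehat T_W$ stand for the projector onto $W$, the tangent cone, and the regular tangent cone. The *paratingent cone* is

$$T^P_W(u):=\{v\mid\exists(u^k)\xrightarrow{W}u\ \ \exists(t_k)\downarrow0\ \ \exists(v^k)\to v:\ (u^k+t_kv^k)\subset W\}.$$

The space $\mathcal S^p$ of symmetric $p\times p$ matrices carries the spectral norm, while orthogonality refers to the trace product. We put $\nu(Y):=\max\{0,-\lambda_{\min}(Y)\}$; this function is positively homogeneous and 1-Lipschitz. A matrix of size zero is positive semidefinite, with rank $0$ and $\nu=0$.

## 2 Preliminaries

**Lemma 1** *There is an analytic mapping $G:\mathbb R^n\to\mathcal S^p$ with*

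$$U=\{u\mid G(u)\succeq0\} \tag{3}$$

*and $\operatorname{rank}G=\operatorname{rank}A$ on $U$, such that $u^*\in U$ belongs to $U_*$ if and only if, for some $\kappa>0$,*

$$\operatorname{dist}[u,U]\le\kappa\,\nu(G(u))\quad\text{for all }u\text{ near }u^*. \tag{4}$$

*Proof* Set $E(u):=u-P_{\operatorname{aff}\Omega}(u)$ and $G:=\operatorname{diag}(A,F,-F,E,-E)$, where the entries of vectors are placed on the diagonal. The relation (3) and the rank formula are clear. Since $\nu(G)=\|F\|_\infty$ on $\Omega$, (4) implies (2).

For the converse, fix $u^0\in\operatorname{ri}\Omega$. Then $\ker A(u^0)\subset\ker A(u)$ for all $u\in\Omega$, and hence for all $u\in\operatorname{aff}\Omega$. Choose $\alpha>0$ with $A(u^0)\succeq\alpha I$ on $(\ker A(u^0))^\perp$. For $u\in\operatorname{aff}\Omega$ and $s:=\nu(A(u))/(\alpha+\nu(A(u)))$, we obtain $(1-s)u+su^0\in\Omega$. It follows that $\operatorname{dist}[u,\Omega]=O(\nu(G(u)))$ on bounded subsets of $\mathbb R^n$. Applying (2) at $P_\Omega(u)$ and using the local Lipschitz continuity of $F$ gives (4). □

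Until the end of Section 3, we use only (3) and (4). Thus $G$ may be any analytic mapping from an open subset of $\mathbb R^n$ into $\mathcal S^p$, with $U_*$ the set of points of $U$ at which (4) holds. In particular, Theorems 1 and 2 apply to analytic semidefinite constraints under metric subregularity.

**Definition 1** A point $u\in U$ is an *inner solution* if $\operatorname{rank}G$ is constant on $U$ near $u$. The set of inner solutions is denoted by $U_{\rm in}$.

The set $U_{\rm in}$ is open in $U$. It is also dense: the rank is lower semicontinuous, so any point of maximal rank in an open subset of $U$ is inner.

**Lemma 2** *Let $H$ be analytic near $x^0$ with values in $\mathcal S^p$, and let $H(x^0)\succeq0$ have rank $r$. Then there is an analytic mapping $\widehat H$ into $\mathcal S^{p-r}$ with $\widehat H(x^0)=0$ such that, near $x^0$, $\operatorname{rank}H=r+\operatorname{rank}\widehat H$, and each of $\nu(H)$, $\nu(\widehat H)$ is bounded by a constant multiple of the other.*

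*Proof* In a suitable orthonormal basis, $H(x^0)=\operatorname{diag}(H_{11}(x^0),0)$ with $H_{11}(x^0)\succ0$. Put $\widehat H:=H_{22}-H_{21}H_{11}^{-1}H_{12}$. Then $H$ and $\operatorname{diag}(H_{11},\widehat H)$ are congruent by matrices which, together with their inverses, are bounded near $x^0$. It remains to use $\nu(Q^\top YQ)\le\|Q\|^2\nu(Y)$. □

We call $\widehat H$ the *reduction* of $H$ at $x^0$. Part b) of the next lemma is essentially the result of [3].

**Lemma 3** *Let $H$ be analytic near $x^0$ with values in $\mathcal S^p$, and let $x^0\in V:=\{x\mid H(x)\succeq0\}$. Suppose that, near $x^0$, $H$ vanishes on $V$ and $\operatorname{dist}[x,V]\le\kappa\nu(H(x))$. With $D:=H'(x^0)$, the following hold:*

a) *$\operatorname{dist}[y,\ker D]\le\kappa\nu(Dy)$ for all $y$.*

b) *$V$ is an analytic manifold near $x^0$.*

*Proof* For small $s>0$, there is $y_s$ with $x^0+sy_s\in V$ and $\|y_s-y\|\le\kappa\nu(Dy)+o(1)$. Since $H(x^0+sy_s)=0$, all accumulation points of $y_s$ as $s\downarrow0$ lie in $\ker D$. This proves a).

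Let $\Pi$ be the orthogonal projector onto $\operatorname{im}D$. Near $x^0$, the equation $\Pi H(x)=0$ defines an analytic manifold containing $V$. For a point $x$ of this manifold and $x'\in P_V(x)$, we have

$$H(x)=D(x-x')+o(\|x-x'\|)\quad\text{as }x\to x^0.$$

Applying $\Pi$ gives $D(x-x')=o(\|x-x'\|)$. Hence $\|x-x'\|\le\kappa\|H(x)\|=o(\|x-x'\|)$, so $x\in V$ if $x$ is close to $x^0$. □

At $u\in U_{\rm in}\cap U_*$, the reduction of $G$ satisfies the assumptions of Lemma 3. So $U$ is an analytic manifold near $u$. Let $\tau(u)$ be the orthogonal projector onto its tangent space $T_U(u)$, and put

$$\sigma(u):=(\tau(u),\operatorname{rank}G(u))\in\mathcal S^n\times\mathbb R.$$

We use the sum norm on this product. The following estimates are familiar from the theory of positive reach [8].

**Lemma 4** *For $u^*\in U_*$, there are $\rho>0$ and an open ball $O$ around $u^*$, with closure in the domain of $G$ and with $U\cap O\subset U_*$, such that:*

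a) *For $u,u'\in U\cap O$ and $s\in[0,1]$,*

$$\operatorname{dist}[u+s(u'-u),U]\le\rho s\|u'-u\|^2. \tag{5}$$

b) *$P_U$ is single-valued and 2-Lipschitz on $O$.*

c) *For $u\in U_{\rm in}\cap O$ and $u'\in U\cap O$,*

$$\|(I-\tau(u))(u'-u)\|\le\rho\|u'-u\|^2. \tag{6}$$

*Along $C^1$ curves in $U_{\rm in}\cap O$, we have $\|\dot\sigma\|\le2\rho\|\dot u\|$.*

*Proof* Let $O_1$ be an open ball around $u^*$ on which (4) holds and whose closure lies in the domain of $G$. For $u,u'\in U\cap O_1$, the matrix $G(u+s(u'-u))$ differs from $(1-s)G(u)+sG(u')\succeq0$ by at most a constant times $s\|u'-u\|^2$. This gives (5) on $O_1$. Take the radius of $O$ at most $1/(4\rho)$ and at most half that of $O_1$.

Let $x,x'\in O$, $u\in P_U(x)$, and $u'\in P_U(x')$. By (5),

$$\|x-u\|\le\|x-u-s(u'-u)\|+\rho s\|u'-u\|^2.$$

Letting $s\downarrow0$ yields $(x-u)^\top(u'-u)\le\rho\|x-u\|\|u'-u\|^2\le\frac14\|u'-u\|^2$. Adding the inequality with the roles of $x$ and $x'$ exchanged gives b).

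Dividing (5) by $s$ and letting $s\downarrow0$ gives (6). Hence the second fundamental form of $U_{\rm in}\cap O$ satisfies $\|\mathrm{II}(v,v)\|\le2\rho\|v\|^2$. By polarization, $\|\mathrm{II}(v,w)\|\le2\rho\|v\|\|w\|$. The symmetric matrix $\dot\tau$ exchanges the tangent and normal spaces, and it maps a tangent vector $w$ to $\mathrm{II}(\dot u,w)$. Thus $\|\dot\tau\|\le2\rho\|\dot u\|$. Finally, the rank is locally constant on $U_{\rm in}$. □

By b), the projection of the segment between two nearby points of $U_*$ is a short path in $U_*$. So $U_*$ is locally connected.

We also need three facts on globally subanalytic sets and mappings, called *definable* below. These include everything described by first-order formulas in polynomials and restrictions of analytic functions to compact balls.

(D1) Definable functions of one variable are piecewise $C^1$ and piecewise monotone. Every point in the closure of a definable set is the limit of a definable curve in that set [6, 4.1 and 4.6].

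(D2) Given definable sets $Y_0\subset Y$, there is a finite partition of $Y$ into definable $C^1$ manifolds, called strata, such that $Y_0$ is a union of strata and Whitney's condition (a) holds [6, 4.8]. That is, if points of one stratum converge to $q\in Y$ and their tangent spaces converge, then the limit contains the tangent space at $q$ of the stratum of $q$. Moreover, a nonempty definable set is a $C^1$ manifold near some of its points.

(D3) For a definable set $Y\subset\mathbb R^e\times\mathbb R^N$ with fibers $Y_s$, the equality $\operatorname{cl}(Y_s)=(\operatorname{cl}Y)_s$ holds for a dense set of $s\in\mathbb R^e$ [5, Lemma 3.21].

## 3 Main Results

### 3.1 Analytic Arcs of Inner Solutions

We first consider matrix inequalities depending on a scalar parameter. Condition (7) below is a form of Robinson stability [14]. The proof is a facial reduction carried out in powers of the parameter. Its main point is that a new positive eigenvalue can only appear at an even power, so that it appears on both sides of $t=0$.

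**Lemma 5** *Let $H(t,w)\in\mathcal S^p$ be analytic near $(0,w^0)\in\mathbb R\times\mathbb R^n$, and put $V_t:=\{w\mid H(t,w)\succeq0\}$. Suppose that $w^0\in V_0$ and*

$$\operatorname{dist}[w,V_t]\le\kappa\nu(H(t,w))\quad\text{for all }(t,w)\text{ near }(0,w^0)\text{ with }t\ne0. \tag{7}$$

*Then there are an integer $r$ and a curve $w(\cdot)$, analytic near $0$, with the following properties. For all small $t\neq0$, we have $w(t)\in V_t$, and near $w(t)$ the set $V_t$ is a manifold on which $H(t,\cdot)$ has rank $r$. The orthogonal projectors onto $T_{V_t}(w(t))$ have a two-sided limit as $t\to0$.*

*Proof* The right-hand side of (7) tends to zero as $(t,w)\to(0,w^0)$. Hence the assumptions survive shrinking the domain of $H$. Passing to limits of nearest points shows that (7) also holds for $t=0$. Moreover, $w^0$ can be replaced by any sufficiently close point of $V_0$.

We use induction on $p$, the case $p=0$ being trivial.

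*Case 1: every neighborhood of $w^0$ contains some $w^1\in V_0$ with $H(0,w^1)\ne0$.* The reduction of $H$ at such a point $(0,w^1)$ has smaller size. By Lemma 2 it satisfies the assumptions, and the induction hypothesis gives the assertion.

In the remaining cases, $H(0,\cdot)$ vanishes on $V_0$ near $w^0$. Put $D:=H'_w(0,w^0)$ and $K:=\ker D$. Lemma 3 a) gives

$$\operatorname{dist}[y,K]\le\kappa\nu(Dy)\quad\text{for all }y. \tag{8}$$

In particular, $Dy\succeq0$ implies $Dy=0$. Let $\Pi$ be the orthogonal projector onto $\operatorname{im}D$. By the implicit function theorem, the solutions of $\Pi H(t,w)=0$ near $(0,w^0)$ are

$$w=\omega(t,a):=w^0+a+b(t,a),\qquad a\in K,$$

where $b$ is analytic with values in $K^\perp$, and $b(0,0)=0$. The residual $R(t,a):=H(t,\omega(t,a))$ is orthogonal to $\operatorname{im}D$.

*Case 2: $R\equiv0$ near $(0,0)$.* Let $w\in V_t$, and write $w=\omega(t,a)+y$ with $a\in K$ and $y\in K^\perp$. Then

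$$0\preceq H(t,w)=Dy+o(\|y\|)\quad\text{as }(t,w)\to(0,w^0).$$

By (8), $\|y\|=o(\|y\|)$, so $y=0$ if $(t,w)$ is close to $(0,w^0)$. Thus $V_t$ is locally the manifold parametrized by $\omega(t,\cdot)$, and $H$ vanishes on it. The curve $w(t):=\omega(t,0)$ has the required properties with $r=0$.

*Case 3: $R\not\equiv0$.* Choose $a^0\in K$ such that some homogeneous term of the Taylor series of $R$ is nonzero at $(1,a^0)$. For $\bar w(t):=\omega(t,ta^0)$, we then have

$$H(t,\bar w(t))=t^jB+O(|t|^{j+1}),\qquad j\ge1,\quad 0\ne B\perp\operatorname{im}D.$$

The mapping

$$\widetilde H(t,y):=t^{-j}H(t,\bar w(t)+t^jy)$$

extends analytically to $t=0$, with $\widetilde H(0,y)=B+Dy$. By (7), there are bounded $y_t$ with $\bar w(t)+t^jy_t\in V_t$. Let $y^+$ and $y^-$ be accumulation points of $y_t$ as $t\downarrow0$ and $t\uparrow0$, respectively. Then

$$B+Dy^+\succeq0,\qquad(-1)^j(B+Dy^-)\succeq0.$$

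Moreover, $B+Dy^+\ne0$ because $0\neq B\perp\operatorname{im}D$. If $j$ were odd, then

$$D(y^+-y^-)=(B+Dy^+)-(B+Dy^-)$$

would be positive semidefinite and nonzero, contrary to (8). Hence $j$ is even.

Consequently, for $t\neq0$, the inequality $\widetilde H(t,y)\succeq0$ describes the set $t^{-j}(V_t-\bar w(t))$. Dividing (7) by $t^j$ shows that $\widetilde H$ satisfies the assumptions at $(0,y^+)$. Since $\widetilde H(0,y^+)\ne0$, Case 1 applies to $\widetilde H$ and yields a curve $y(\cdot)$. Put $w(t):=\bar w(t)+t^jy(t)$. Translations and dilations do not change tangent spaces, so this curve has the required properties. □

**Lemma 6** *Let $z\in U_*$ and $v,-v\in T_U(z)$. Then there is an analytic arc $u(t)=z+tv+O(t^2)$ such that $u(t)\in U_{\rm in}$ for all small $t\ne0$, and $\sigma(u(t))$ has a two-sided limit as $t\to0$.*

*Proof* Let $\widehat G$ be the reduction of $G$ at $z$. Since $\pm v\in T_U(z)$, both matrices $\pm\widehat G'(z)v$ are positive semidefinite. Hence $\widehat G'(z)v=0$, and

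$$H(t,w):=t^{-2}\widehat G(z+tv+t^2w)$$

extends analytically to $t=0$. By (4) and Lemma 2, $\operatorname{dist}[z+tv,U]=O(t^2)$. So there are bounded $w_t$ with $H(t,w_t)\succeq0$, and any accumulation point $w^0$ satisfies $H(0,w^0)\succeq0$. Dividing the error bound for $\widehat G$ by $t^2$ gives (7). With the curve from Lemma 5, take $u(t):=z+tv+t^2w(t)$. □

### 3.2 Continuity of Tangent Spaces

The use of analytic arcs to link top-dimensional pieces of a set is familiar in real algebraic geometry; see [9]. We combine it with the curvature bound from Lemma 4.

**Proposition 1** *Every $u^*\in U_*$ has a neighborhood in $U$ to which $\sigma$ extends as a Lipschitz continuous mapping.*

*Proof* Take $O$ and $\rho$ from Lemma 4. Let $\Gamma_0$ be the graph of $\sigma$ over $U_{\rm in}\cap O$, and let $\Gamma$ be its closure in $O\times\mathcal S^n\times\mathbb R$. Both sets are bounded and definable. The fiber $\Gamma(u)$ is nonempty for every $u\in U\cap O$, and it equals $\{\sigma(u)\}$ for inner $u$. Put

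$$\Sigma:=\{u\in U\cap O\mid\Gamma(u)\text{ has more than one element}\}.$$

This set is definable and contains no inner solution. On $(U\cap O)\setminus\Sigma$, the set $\Gamma$ is the graph of a continuous extension of $\sigma$, which we denote by the same letter.

*Step 1: an estimate along paths.* Apply (D2) to $\Gamma_0\subset\Gamma$. By Lemma 4 c), all tangent vectors $(\dot u,\dot\sigma)$ to strata in $\Gamma_0$ satisfy

$$\|\dot\sigma\|\le2\rho\|\dot u\|. \tag{9}$$

Every point of $\Gamma$ is a limit of points of one such stratum. Hence Whitney's condition (a) extends (9) to all strata of $\Gamma$. Apart from finitely many points, a definable path in $\Gamma$ consists of finitely many $C^1$ pieces, each lying in one stratum. So (9) can be integrated along any continuous definable path in $\Gamma$.

For $u,u'\in U\cap O$, consider the path $\gamma(s):=P_U(u+s(u'-u))$, $s\in[0,1]$. Its length is at most $2\|u-u'\|$. We conclude that

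$$\|\sigma(u)-\sigma(u')\|\le4\rho\|u-u'\|\quad\text{whenever }\gamma\text{ stays in }O\setminus\Sigma. \tag{10}$$

It therefore suffices to prove $\Sigma=\emptyset$. Suppose the contrary.

*Step 2: choice of a point of $\Sigma$.* By (D2), after an orthogonal change of coordinates, some nonempty relatively open part of $\Sigma$ is the graph of a $C^1$ mapping from an open subset of $\mathbb R^e$ into $\mathbb R^{n-e}$. Put $N:=\{0\}\times\mathbb R^{n-e}$. By (D3), this graph contains a point $z$ such that every $(z,\sigma')\in\Gamma$ is a limit of points of $\Gamma_0$ lying over $z+N$. The tangent space $S:=T_\Sigma(z)$ satisfies $S\cap N=\{0\}$.

Pick distinct $\sigma_1,\sigma_2\in\Gamma(z)$. By (D1), there are definable curves $u^i(t)\in U_{\rm in}\cap(z+N)$ with $u^i(t)\to z$ and $\sigma(u^i(t))\to\sigma_i$ as $t\downarrow0$. As $z$ is not inner, we may parametrize them by the distance to $z$. Then

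$$u^i(t)=z+tv^i+o(t),\qquad v^i\in N\cap T_U(z),\quad\|v^i\|=1,\quad i=1,2.$$

*Step 3: comparison of curves.* Let $x^i(t)=z+ty^i+o(t)$, $i=1,2$, be any two curves in $U_{\rm in}$ such that the segment $[y^1,y^2]$ does not meet $S$. We claim that

$$\sigma(x^1(t))-\sigma(x^2(t))\to0\quad\text{as }t\downarrow0. \tag{11}$$

Indeed, by (5), the path $\gamma$ joining $x^1(t)$ and $x^2(t)$ lies within $o(t)$ of $z+t[y^1,y^2]$. On the other hand, the points of $\Sigma$ at distance $O(t)$ from $z$ lie within $o(t)$ of $z+S$. Thus $\gamma$ avoids $\Sigma$ for small $t$, and (10) gives (11).

Since $\sigma_1\ne\sigma_2$, the segment $[v^1,v^2]\subset N$ must meet $S$. So it contains $0$, which means $v^2=-v^1$. Lemma 6 now provides an arc $u(t)=z+tv^1+O(t^2)$ of inner solutions for $t\neq0$, along which $\sigma$ has a two-sided limit $\sigma_0$. Applying (11) to $u^1(t)$ and $u(t)$ gives $\sigma_1=\sigma_0$. Applying it to $u^2(t)$ and $u(-t)$ gives $\sigma_2=\sigma_0$. This contradiction shows that $\Sigma=\emptyset$. □

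### 3.3 The Shape of the Solution Set

**Theorem 1** *Let $u^*\in U_*$. Then there are integers $d$ and $r$, an open neighborhood $O$ of $u^*$, and a $d$-dimensional manifold $M\subset O$ of class $C^{1,1}$ such that:*

a) *$U\cap O\subset M$, and the analytic manifold $U_{\rm in}\cap O$ is open in $M$ and dense in $U\cap O$.*

b) *$\operatorname{rank}G\le r$ on $U\cap O$, with equality exactly at the inner solutions.*

c) *$T^P_U(u^*)=T_M(u^*)$. In particular, this cone is a linear subspace of dimension $d$.*

*Proof* By Proposition 1, $\sigma$ extends to a Lipschitz continuous mapping on the intersection $C$ of $U$ with a small closed ball around $u^*$. Its first component is an orthogonal projector, still denoted by $\tau$. The trace of $\tau$ and the second component of $\sigma$ are integers, so they are constant near $u^*$. Call their values $d$ and $r$. Statement b) now follows from the density of $U_{\rm in}$ and the lower semicontinuity of the rank.

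By continuity, (6) holds for all $u,u'\in C$. This estimate and the Lipschitz continuity of $\tau$ are the assumptions of Whitney's extension theorem in the class $C^{1,1}$ [20, Chapter VI, Theorem 4] for the jet $(0,I-\tau)$. We obtain a $C^{1,1}$ mapping $\Psi:\mathbb R^n\to\mathbb R^n$ with

$$\Psi=0\quad\text{and}\quad\Psi'=I-\tau\quad\text{on }C.$$

Put $L:=\operatorname{im}\tau(u^*)$. The derivative of $(I-\tau(u^*))\Psi:\mathbb R^n\to L^\perp$ at $u^*$ is surjective, with kernel $L$. Hence the zeros of this mapping in a small neighborhood $O$ of $u^*$ form a $d$-dimensional $C^{1,1}$ manifold $M$ with $T_M(u^*)=L$. It contains $U\cap O$. The manifold $U_{\rm in}\cap O$ also has dimension $d$, so it is open in $M$. This proves a).

Finally, $T^P_U(u^*)\subset T^P_M(u^*)=L$. Conversely, let $v\in L$, and take inner solutions $u^k\to u^*$. The vectors $\tau(u^k)v\in T_U(u^k)$ converge to $v$, and a diagonal argument gives $v\in T^P_U(u^*)$. □

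Statement c) is the constrained counterpart of [11, Lemma 11], with the paratingent cone in place of the tangent cone. The constancy of $r$ has a further consequence.

**Theorem 2** *Let $X\subset U_*$ be connected and open in $U$, and let $\varphi$ be analytic on a neighborhood of $X$. If $\varphi$ vanishes on a nonempty relatively open subset of $X$, then it vanishes on $X$.*

*Proof* We may assume that $\varphi$ is scalar. Put $\widetilde G:=\operatorname{diag}(G,\varphi^2)$. Since $\nu(\widetilde G)=\nu(G)$, Theorem 1 applies to both $G$ and $\widetilde G$ at every point of $X$. The corresponding integers $r$ and $\tilde r$ are locally constant on $X$, and hence constant. They agree on the open set where $\varphi=0$, so $\tilde r=r$. At every inner solution $u\in X$ for $G$, we therefore have

$$r+\operatorname{rank}(\varphi(u)^2)=\operatorname{rank}\widetilde G(u)\le r.$$

Thus $\varphi$ vanishes on a dense subset of $X$. □

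## 4 A Special Case and Some Examples

We return to (1). For polyhedral constraints, the manifold $M$ can be identified explicitly. This links (2) to noncriticality in the original sense of [15].

**Theorem 3** *Let $F$ be analytic, let $\Omega$ be a polyhedron, and let $u^*\in U_*$. Then $\Omega$ has a face $\Phi$ such that, near $u^*$:*

a) *$U\subset\Phi$, and $U\cap\operatorname{ri}\Phi$ is dense in $U$.*

b) *The set $F^{-1}(0)\cap\operatorname{aff}\Phi$ is an analytic manifold and can serve as $M$ in Theorem 1. Its tangent space at $u^*$ is $\ker F'(u^*)\cap(\operatorname{aff}\Phi-u^*)$.*

*In particular, $u^*$ is a noncritical solution of the unconstrained equation obtained by restricting $F$ to $\operatorname{aff}\Phi$.*

*Proof* Take $A=\operatorname{diag}(a_1,\dots,a_q)$, and let $X\subset U_*$ be a connected open neighborhood of $u^*$ in $U$. Put

$$J:=\{i\mid a_i=0\text{ on }X\},\qquad\Phi:=\{u\in\Omega\mid a_i(u)=0\ \ \forall i\in J\}.$$

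By Theorem 2, each $a_i$ with $i\notin J$ is positive on a dense open subset of $X$. So all of them are positive on a dense open subset, and this subset is $X\cap\operatorname{ri}\Phi$. This proves a).

Put $\Lambda:=\operatorname{aff}\Phi-u^*$ and $L:=T^P_U(u^*)=\operatorname{im}\tau(u^*)$. By a), $L\subset\ker F'(u^*)\cap\Lambda$. Let $u\in X\cap\operatorname{ri}\Phi$ be close to $u^*$, and let $v\in\Lambda$. Then $u$ is inner, and $u+tv\in\Omega$ for small $t$. Hence (2) gives

$$c\,\|(I-\tau(u))v\|\le\|F'(u)v\|.$$

Letting $u\to u^*$ shows that $L=\ker F'(u^*)\cap\Lambda$.

Let $\Pi$ be the orthogonal projector onto $F'(u^*)\Lambda$. In a suitable neighborhood of $u^*$, the set $M:=\{u\in\operatorname{aff}\Phi\mid\Pi F(u)=0\}$ is a connected analytic manifold, with tangent space $L$ at $u^*$. It contains $U$ locally and has dimension $d$, so the inner solutions form a nonempty open subset of it. Being analytic, $F$ vanishes on all of $M$. This proves b). □

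Theorem 3 provides a facial reduction without a constant rank assumption. Unlike the reduction in [1], it need not lead to Robinson's condition.

*Example 1* Let $\Omega:=\mathbb R\times\mathbb R^2_+$ and $F(u):=u_2+u_3-\theta(u_1)$. If $\theta\ge0$, then (2) holds with $c=1$, since a solution can be reached by changing $(u_2,u_3)$ by $|F(u)|$ in the $l_1$ norm.

For $\theta(s):=s^2$, the set $U$ consists of two cusps meeting at the origin. Here $d=2$, although $T_U(0)$ is a line. We have $\Phi=\Omega$, and Robinson's condition $0\in\operatorname{int}F'(0)\Omega$ fails. The constant rank condition of [2] also fails: the gradients of $F$, $u_2$, and $u_3$ have rank two at the origin and rank three if $u_1\ne0$.

For $\theta(s):=s^3$, the conclusions of Theorems 1 and 3 hold at the origin, but (2) fails along the points $(-s,0,0)$, $s>0$. So these conclusions are not sufficient for the error bound.

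The next example shows that Theorem 1 cannot be improved to give a $C^2$ manifold.

*Example 2* For $x\in\mathbb R^2$, put

$$p_1:=x_1^2+x_2^2,\qquad p_2:=x_1^2+4x_2^2,\qquad q_1:=x_1^2+2x_2^2,\qquad q_2:=x_1x_2.$$

Then $p_1p_2=q_1^2+q_2^2$. Let $\phi(x):=\sqrt{p_1p_2}$, and define

$$G_1(x,w):=\begin{pmatrix}w+q_1&q_2\\q_2&w-q_1\end{pmatrix},\qquad G_2(x,w):=\begin{pmatrix}p_1&w\\w&p_2\end{pmatrix}.$$

We have $G_1\succeq0$ if and only if $w\ge\phi(x)$, and $G_2\succeq0$ if and only if $|w|\le\phi(x)$. If $w<\phi(x)$, then $\nu(G_1)=\phi(x)-w$. If $w>\phi(x)$ and $x\neq0$, testing $G_2$ with the vector $(\sqrt{p_2},-\sqrt{p_1})$ and using $1\le p_2/p_1\le4$ gives

$$\nu(G_2)\ge\frac{2\sqrt{p_1p_2}}{p_1+p_2}\,(w-\phi(x))\ge\frac45\,(w-\phi(x)).$$

By continuity, $|w-\phi(x)|\le\frac54\max\{\nu(G_1),\nu(G_2)\}$ holds everywhere.

Now let $u:=(x,w,Y_1,Y_2)$ and

$$\Omega:=\mathbb R^3\times\mathcal S^2_+\times\mathcal S^2_+,\qquad F(u):=(Y_1-G_1(x,w),\,Y_2-G_2(x,w)),$$

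where $\mathcal S^2_+$ is the positive semidefinite cone, a second-order cone in $\mathbb R^3$. On $\Omega$, we have $\nu(G_i)\le\|Y_i-G_i\|$. So (2) holds at every solution.

The set $U$ is a graph over $x\in\mathbb R^2$, tangent to the $x$-plane at the origin, and its $w$-component is $\phi$. The function $\phi$ is homogeneous of degree two but is not a quadratic form, so it is not $C^2$ near $0$. Hence no two-dimensional $C^2$ manifold contains $U$ near the origin.

Analyticity of $F$ cannot be replaced by infinite differentiability.

*Example 3* Let $\psi(s):=se^{-1/s}$ for $s>0$ and $\psi(s):=0$ otherwise. Example 1 with $\theta:=\psi$ satisfies (2). Its solution set is a ray attached to a two-dimensional cusp, so it is not of pure dimension. The function $u_2$ vanishes on an open part of $U$ but not on $U$.

Similarly, (2) holds for

$$\Omega:=\mathbb R\times\mathbb R^4_+,\qquad F(u):=(u_2+u_3-\psi(u_1),\ u_4+u_5-\psi(-u_1)).$$

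Now $U$ has pure dimension two. However, $T^P_U(0)$ is the union of the planes $\operatorname{span}\{e_1,e_2-e_3\}$ and $\operatorname{span}\{e_1,e_4-e_5\}$. So no two-dimensional $C^1$ manifold contains $U$ near $0$.

Nor can spectrahedra be replaced by their projections.

*Example 4* Write $s_+:=\max\{s,0\}$ and $s_-:=\max\{-s,0\}$. Let $F(u):=u_4-u_1^2$ and

$$\Omega:=\{u\in\mathbb R^4\mid u_2,u_3\ge0,\ \ u_4\ge u_2+(u_1)_-^2,\ \ u_4\ge u_3+(u_1)_+^2\}.$$

This convex set is a projection of a spectrahedron, since $y\ge s_+^2$ means that $y\ge\xi^2$ for some $\xi\ge s$. The solution set is

$$U=\{u\mid0\le u_2\le(u_1)_+^2,\ \ 0\le u_3\le(u_1)_-^2,\ \ u_4=u_1^2\}.$$

For $u\in\Omega$, we have $u_2\le(u_1)_+^2+F(u)$ and $u_3\le(u_1)_-^2+F(u)$. Hence $\operatorname{dist}[u,U]\le\sqrt3\,|F(u)|$. As in Example 3, $T^P_U(0)$ is a union of two different planes, and the identity theorem fails for $u_2$. Omitting $u_3$ and the inequalities containing it gives a solution set that is not of pure dimension.

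Finally, Theorem 1 detects failures of (2) that the necessary condition in [11, Corollary 1] does not. That condition reads $\widehat T_U(u^*)=\ker F'(u^*)\cap T_\Omega(u^*)$.

*Example 5* Let $\Omega:=\mathbb R\times\mathbb R^3_+$ and

$$F(u):=(u_2+u_3-u_1^2,\ \ u_4-u_2(u_1^3-u_2)).$$

Near the origin, $U$ is the graph of a polynomial mapping over the set $\{(u_1,u_2)\mid0\le u_2\le(u_1)_+^3\}$. Both $\widehat T_U(0)$ and $\ker F'(0)\cap T_\Omega(0)$ equal $\mathbb Re_1$, so the condition from [11] holds. But $U$ is not of pure dimension near $0$. By Theorem 1, the error bound fails at $0$, and it also fails for every other description of this set by analytic equations on a spectrahedron.

## 5 Application to Complementarity Systems

Solution sets of piecewise smooth equations are composed of branches [10], [11, Section 5]. Theorem 2 shows that an analytic constrained equation cannot switch branches without losing the error bound.

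**Corollary 1** *Let $F$ be analytic, let $\Omega$ be a spectrahedron, and let $X$ be a connected component of $U_*$. If the zero sets of finitely many analytic mappings on $\mathbb R^n$ cover $X$, then one of them contains $X$. In particular, the Zariski closure of $X$ is irreducible.*

*Proof* Since $U_*$ is locally connected, $X$ is open in $U$. Finitely many nowhere dense subsets cannot cover $X$, so one of the zero sets has an interior point relative to $X$. Theorem 2 gives the first assertion. Applying it to two polynomials whose product vanishes on $X$ gives the second. □

Let $a,b:\mathbb R^l\to\mathbb R^q$ be analytic, and let $Z$ be the solution set of the complementarity system

$$a(z)\ge0,\qquad b(z)\ge0,\qquad a(z)^\top b(z)=0.$$

Its branches are the sets

$$Z_J:=\{z\in Z\mid a_i(z)=0\ \ \forall i\in J,\quad b_i(z)=0\ \ \forall i\notin J\},\qquad J\subset\{1,\dots,q\}.$$

**Corollary 2** *Consider (1) in variables $u=(z,y)$, with $F$ analytic and $\Omega$ a spectrahedron. Suppose that $z\in Z$ for all $(z,y)\in U$. Then every connected component of $U_*$ projects into a single branch. In particular, if $U$ is connected and projects onto $Z$, and no single branch equals $Z$, then (2) fails at some solution.*

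*Proof* Apply Corollary 1 to the $2^q$ mappings that define the branches. □

The corollary allows any number of auxiliary variables and any linear, second-order cone, or semidefinite constraints on them. It does not require the branches to meet at a positive angle. Analyticity is again essential. With $\psi$ from Example 3, the $C^\infty$ system $z_1=\psi(y)$, $z_2=\psi(-y)$ has a surjective Jacobian everywhere, and so it has an error bound at every solution. Its solution set is connected and projects onto $\{z\in\mathbb R^2_+\mid z_1z_2=0\}$.
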